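# Online Learning with a Noisy Hint

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization, a weak hint about the next loss vector is known to give logarithmic regret on round action sets, and to leave the $\sqrt T$ rate unchanged on polytopes. We show that the obstacle is the bias of the hint alone. Suppose that the hint on round $t$ is the loss vector plus a bias $b_t$ plus $\sigma$-sub-Gaussian noise, whose law is unknown and is chosen by the adversary together with the loss. On every convex set of diameter $D$ in $\mathbb R^d$, we obtain an expected regret of $\tilde O\big(D\sqrt{\sigma^2d+\sum_t\|b_t\|^2}\big)$. The guarantee of optimistic algorithms has $T\sigma^2d$ in place of $\sigma^2d$. Thus the noise of all $T$ rounds costs essentially as much as the noise of a single round, and no curvature is needed. We prove that this bound is optimal up to logarithmic factors, and we also determine the optimal regret for unbiased directional hints and for heavy-tailed hints.

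## 1 Introduction

A player who repeatedly picks a point of a convex set $\mathcal K\subseteq\mathbb R^d$ and then suffers an adversarial linear loss must accept a regret of order $\sqrt T$. Dekel, Flajolet, Haghtalab and Jaillet [9] discovered that very little advance information can break this barrier. If the player is shown a unit vector whose correlation with the coming loss vector is at least $\alpha$, and $\mathcal K$ is strongly convex, then the regret drops to $O(\alpha^{-1}\log T)$. They also proved that on a polyhedron the regret remains $\Omega(\sqrt T)$, unless the game is trivial. This excludes the simplex, the cube and the polytopes of combinatorial optimization. In this work, we ask which defect of a weak hint is responsible.

More formally, on round $t$ the adversary picks a loss vector $c_t$ with $\|c_t\|\le G$, and a distribution from which the hint is drawn. In the basic case the hint is
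$$y_t=c_t+b_t+\xi_t ,$$
where the *bias* $b_t$ is arbitrary and the *noise* $\xi_t$ is centered and $\sigma$-sub-Gaussian. The player sees only $y_t$ before acting. The law of the noise may change on every round, and it may depend on the past, on $c_t$, and on the player's algorithm.

We show that bias accumulates over time, whereas noise is paid for only once. In Section 3, we consider unit-length hints whose mean points along $c_t$ and has length at least $\alpha$. One linear optimization per round then gives a regret of at most $dGD/(2\alpha)$, for every $T$ and every $\mathcal K$ of diameter $D$. In Section 4, we prove our main result: on every $\mathcal K$, the player can guarantee a regret of
$$\tilde O\Big(D\sqrt{\sigma^2d+\textstyle\sum_t\|b_t\|^2}\Big). \tag{1}$$
Here $\tilde O$ hides a power of $\log(3dT(1+G/\sigma))$. This logarithm is the only explicit dependence on the horizon and on the size of the losses. It follows that unbiased directional hints whose noise is spread over the dimensions give a regret of $\tilde O(GD/\alpha)$. In this sense every convex set behaves like a Euclidean ball. It also follows that unbiased hints of bounded variance give a regret that grows like $T^{1/4}$.

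In Section 5, we prove that (1) and both of these consequences are tight up to logarithmic factors, already on the cube.

Our bounds hold in expectation, and the algorithms are given the parameters that appear in them. The algorithm behind (1) solves an infinite system of linear inequalities, and we do not know how to run it efficiently in general. For sufficiently weak unbiased hints it can be replaced by a closed-form rule (Appendix B).

### 1.1 Comparison with Other Notions of Hints

Directional hints go back to Hazan and Megiddo [15] and Dekel et al. [9]. Bhaskara et al. [2] removed the dependence on the dimension and allowed some invalid hints. These guarantees all need a curved action set, as does the result on random hints in [9, Theorem C.2]. Molinaro [19] treats general symmetric bodies, at the price of a multiplicative loss against the benchmark. Our results are consistent with the lower bounds of [9], which use a fixed hint. A fixed hint is biased whenever the direction of the loss varies.

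The optimistic algorithms of Rakhlin and Sridharan [20] work on every $\mathcal K$ and have regret $O(D\sqrt{\sum_t\|c_t-y_t\|^2})$. In our model this gives $O(D\sqrt{T\sigma^2d+\sum_t\|b_t\|^2})$, which (1) improves by a factor of up to $\sqrt T$, ignoring logarithms. For unconstrained problems, Cutkosky [7] replaced the sum by $\sum_t(\|c_t-y_t\|^2-\|y_t\|^2)$, in which the variance of the hint cancels. A related bound for the ball appears in [2]. These are the closest precedents for our result, and they rely on having room to move along the hint.

If the noise has the *same* law on every round and there is no bias, then following the hint is the Be-The-Perturbed-Leader algorithm of Kalai and Vempala [16], whose regret is constant. Once the adversary controls the law, this strategy has linear regret, as we show in Section 3. Finally, constant regret on polytopes is known when the player may *query* which of two actions of its choice is better [3]; see also [10] for noisy queries. Our player asks no questions.

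Appendix A describes the origins of our tools.

## 2 Preliminaries

Let $\mathcal K\subseteq\mathbb R^d$ be compact and convex, with diameter $D>0$. We write $\|\cdot\|$ for the Euclidean norm. To avoid minus signs we reflect $\mathcal K$, so that $c_t^\top x$ becomes a reward.

On round $t$, the adversary uses the whole past to choose $c_t$, with $\|c_t\|\le G$, and the law of the hint. The player sees a sample from this law, plays $x_t\in\mathcal K$, and then sees $c_t$. With $S_t=c_1+\dots+c_t$, the regret is
$$R_T=\max_{u\in\mathcal K}S_T^\top u-\sum_{t=1}^Tc_t^\top x_t .$$
We write $\mathbb E_t$ for expectation given the past and the adversary's choices on round $t$.

A random vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\theta^\top\xi}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. Such a vector has mean zero and covariance at most $\sigma^2I$. By Hoeffding's lemma, $y-\mathbb Ey$ is $\sigma$-sub-Gaussian whenever $\|y\|\le\sigma$.

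**Definition 2.1.** *The vectors $y_t$ are $(\sigma,B)$-hints if $\mathbb E_ty_t=\mu_tc_t+b_t$, where $\mu_t\ge1$ and $\sum_t\|b_t\|^2\le B$, and if $y_t-\mathbb E_ty_t$ is $\sigma$-sub-Gaussian under $\mathbb E_t$.*

*Unit vectors $v_t$ are unbiased directional hints with margin $\alpha\in(0,1]$ if $\mathbb E_tv_t=\alpha_tc_t/\|c_t\|$, where $\alpha_t\ge\alpha$ and $0/0=0$.*

*The adversary chooses $\mu_t$, $b_t$ and $\alpha_t$, and does not reveal them.*

A probability measure is *isotropic* if it has mean $0$ and covariance $I$. It is *strongly log-concave* if its density is $e^{-\|u\|^2/2}$ times a log-concave function. We use the following known results. Throughout, $C,C_0,C_1,C_2\ge1$ denote universal constants.

**Proposition 2.2.**

(a) (Brascamp and Lieb [5]) *A strongly log-concave measure has covariance at most $I$.*

(b) (Klartag [17]) *If $Y\in\mathbb R^d$ is isotropic and log-concave, then $\operatorname{Var}f(Y)\le C\ln(d+1)\,\mathbb E\|\nabla f(Y)\|^2$ for smooth $f$.*

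(c) (Klartag and Lehec [18]) *An isotropic log-concave density on $\mathbb R^m$ is bounded by $C_0^m$.*

(d) (Talagrand; see [21, Section 8.6]) *Let $\zeta$ be $s$-sub-Gaussian, let $g$ be standard Gaussian, and let $U\ni0$ be a set of vectors of norm at most $r$. With probability at least $1-\epsilon$,*
$$\sup_{w\in U}w^\top\zeta\le Cs\Big(\mathbb E\sup_{w\in U}w^\top g+r\sqrt{\ln(2/\epsilon)}\Big).$$

Apply (b) to $f(Y)=Y^\top MY$ and use the Cauchy–Schwarz inequality. This gives a number $\kappa\ge1$, with $\kappa^2=O(\ln(d+1))$, such that
$$\big|\mathbb E[(v^\top Y)(Y^\top MY)]\big|\le\kappa\,\|v\|\,\|M\|_F \tag{2}$$
for every isotropic log-concave $Y$, every vector $v$ and every symmetric matrix $M$.

## 3 Constant Regret Bounds for Arbitrary $\mathcal K$

The obvious way to use an unbiased hint is to maximize $(S_{t-1}+y_t)^\top x$. This fails even for $\mathcal K=[-1,1]$. Let $c_t$ alternate between $1$ and $-1$. Let $y_t$ equal $-2c_t$ with probability $3/4$ and $10c_t$ otherwise, so that $\mathbb E_ty_t=c_t$. The player follows the sign of $y_t$, and its expected regret is at least $T/2$.

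The trouble is that a nonlinear function turns noise into bias. We therefore look for an action whose mean is an *affine* function of the hint. On a round set one can simply move along the hint, as in [9, 2]. On a general set we let the hint reweight a random perturbation instead.

> **Algorithm 1** (directional hints). Let $\lambda=G/\alpha$. For $t=1,\dots,T$:
> 1. Draw $Z$ from the density $q(z)\propto e^{-\|z\|/\lambda}$.
> 2. With probability $\frac12(1+v_t^\top Z/\|Z\|)$ let $Z_t=Z$. Otherwise let $Z_t=-Z$.
> 3. Play $x_t\in\arg\max_{x\in\mathcal K}(S_{t-1}+Z_t)^\top x$.

Let $h(S)=\max_{x\in\mathcal K}S^\top x$ and $\Phi(S)=\mathbb Eh(S+Z)$.

**Lemma 3.1.** *For unbiased directional hints with margin $\alpha$, Algorithm 1 satisfies $\mathbb E_t\,c_t^\top x_t\ge\Phi(S_t)-\Phi(S_{t-1})$.*

*Proof.* Write $S=S_{t-1}$ and $c=c_t$, and assume that $c\ne0$. Differentiating $\nabla\Phi(S)=\int\nabla h(z)q(z-S)\,dz$ gives
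$$H:=\nabla^2\Phi(S)=\lambda^{-1}\,\mathbb E\big[\nabla h(S+Z)\,Z^\top/\|Z\|\big],$$
and $H\succeq0$ since $\Phi$ is convex. Given $v_t$, the density of $Z_t$ is $q(z)(1+v_t^\top z/\|z\|)$. The conditional mean of $x_t$ is therefore $\nabla\Phi(S)+\lambda Hv_t$. Since $\lambda\alpha_t/\|c\|\ge1$,
$$\mathbb E_t\,c^\top x_t\ge c^\top\nabla\Phi(S)+c^\top Hc .$$

The second differences of $h$ are nonnegative, and $q(z-w)\le e^{\|w\|/\lambda}q(z)$. Hence $\nabla^2\Phi(S+\theta c)\preceq e^\theta H$ for $\theta\in[0,1]$. Taylor's formula now gives
$$\Phi(S+c)-\Phi(S)\le c^\top\nabla\Phi(S)+(e-2)\,c^\top Hc. \qquad\square$$

Let $w(\mathcal K)=\mathbb E[h(\theta)+h(-\theta)]$, where $\theta$ is uniform on the unit sphere. This is the mean width of $\mathcal K$, and it is at most $D$.

**Theorem 3.2.** *For every $\mathcal K$ and every $T$, with unbiased directional hints of margin $\alpha$, Algorithm 1 satisfies*
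$$\mathbb ER_T\le\frac{d\cdot G\cdot w(\mathcal K)}{2\alpha}.$$

*Proof.* Sum Lemma 3.1 over $t$. By Jensen's inequality $\Phi\ge h$, so $\mathbb ER_T\le\Phi(0)$. Finally, $\Phi(0)=\mathbb E\|Z\|\cdot w(\mathcal K)/2$ and $\mathbb E\|Z\|=d\lambda$. $\square$

## 4 Optimal Regret Bounds for Arbitrary $\mathcal K$

Theorem 3.2 charges for the full length of the rescaled hint, and multiplies it by $d$. To reach (1), the action must be nearly affine in the noise while reacting nonlinearly to a large signal. We do not know which part of the hint is which. Our solution is to write down one linear inequality for each way of splitting the hint into signal, bias and noise, and to prove that a single action satisfies all of them.

We first study one round. Fix $0<\epsilon\le1/(3d)$ and set
$$p=\log_2(16d/\epsilon),\qquad\tau=\frac1{8p^2\kappa^2},\qquad L=\frac{32}\tau .$$
Let $\nu$ be a strongly log-concave probability measure on a convex body $\mathcal K'$ of diameter $\Delta$. Let
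$$\Lambda(c)=\ln\int e^{c^\top u}\,d\nu(u),\qquad d\nu^c(u)=e^{c^\top u-\Lambda(c)}\,d\nu(u).$$
Denote the mean and covariance of $\nu^c$ by $u_c$ and $\Sigma_c$. Write $\Sigma=\Sigma_0$ and $\|r\|_\Sigma^2=r^\top\Sigma r$, and let
$$k_c=\mathrm{KL}(\nu^c\|\nu)=c^\top u_c-\Lambda(c).$$
By Proposition 2.2(a), $\nabla^2\Lambda(c)=\Sigma_c\preceq I$. Since $k_c=\sup_\theta\{\theta^\top u_c-\Lambda(\theta)\}$, it follows that
$$\|u_c-u_0\|^2\le2k_c. \tag{3}$$

A player who knew $c$ could play $u_c$ and earn $\Lambda(c)+k_c$. We aim to earn $\Lambda(c)$ in expectation from the hint alone. Three geometric lemmas make this possible.

The first takes over the role of curvature. It says that a convex body has room for a long step, provided that the step is random and suitably shaped. It is essentially due to Bizeul and Klartag [4], and we include a proof in Appendix C.2.

**Lemma 4.1.** *Consider a log-concave density on $\mathcal K'$ with mean $a$ and covariance $A$. If $\zeta$ is $(\sqrt\tau/C_1)$-sub-Gaussian, then $a+A^{1/2}\zeta\in\mathcal K'$ with probability at least $1-\epsilon$.*

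The second lemma says that tilting by $c$ destroys this room in few directions. Let $\gamma=1/(2\pi e^3C_0^2)$. Let $Q_c$ be the orthogonal projection onto the span of those eigenvectors of $\Sigma^{-1/2}\Sigma_c\Sigma^{-1/2}$ whose eigenvalues are less than $\gamma$.

**Lemma 4.2.** *The rank of $Q_c$ is at most $k_c$.*

*Proof.* Suppose that the rank is $m\ge1$. Push $\nu$ and $\nu^c$ forward to the range of $Q_c$ by $u\mapsto Q_c\Sigma^{-1/2}(u-u_0)$. The image of $\nu$ is isotropic and log-concave, so its density is at most $C_0^m$. The image of $\nu^c$ has covariance at most $\gamma I$, so its differential entropy is at most $\frac m2\ln(2\pi e\gamma)$. By the data processing inequality,
$$k_c\ge-\tfrac m2\ln(2\pi e\gamma)-m\ln C_0=m. \qquad\square$$

The third lemma says that, as far as sub-Gaussian vectors can detect, the movement of the mean is governed by the initial covariance $\Sigma$. This holds simultaneously for all tilts, however large. We defer the proof to Appendix C.3.

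**Lemma 4.3.** *There is an even convex function $\varphi:\mathbb R^d\to[0,\infty)$ such that*
$$r^\top(u_c-u_0)\le\tfrac14k_c+L\|r\|_\Sigma^2+\varphi(r)\qquad\text{for all }r,c\in\mathbb R^d,$$
*and $\mathbb E\varphi(2\xi)\le\epsilon$ for every $\sqrt{\tau/2048}$-sub-Gaussian $\xi$.*

For vectors $c$ and $\xi$, define the *virtual action*
$$V(c,\xi)=u_c+2L\,\Sigma^{1/2}(I-Q_c)\Sigma^{1/2}\xi .$$
Call the pair $(c,\xi)$ *admissible* if $V(c,\xi)\in\mathcal K'$. Define also the allowance
$$P(c,\xi,b)=\tfrac12k_c+\varphi(2\xi)+3L\|Q_c\Sigma^{1/2}\xi\|^2+4L\|b\|^2 .$$
Given a hint $y$, we look for $x\in\mathcal K'$ such that
$$c^\top x\ \ge\ c^\top V(c,\xi)-P(c,\xi,\,y-c-\xi)\qquad\text{for all admissible }(c,\xi). \tag{4}$$
The second term of $V$ has mean zero under every noise law, so it costs nothing in expectation. Its purpose is to make these inequalities consistent with one another.

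**Lemma 4.4.** *For every $y$, the system (4) has a solution in $\mathcal K'$.*

*Proof.* By compactness, it suffices to satisfy any finitely many of the inequalities. By the minimax theorem, it then suffices to satisfy each convex combination of them.

Consider, therefore, a finitely supported distribution on admissible pairs, and denote averages under it by $\langle\cdot\rangle$. Put $b=y-c-\xi$. We take $x=\langle V\rangle\in\mathcal K'$. With $r=c-\langle c\rangle$, the averaged inequality becomes
$$\langle r^\top V\rangle\le\langle P\rangle. \tag{5}$$
Since $y$ is fixed, $r=\rho-\beta$, where $\rho=\langle\xi\rangle-\xi$ and $\beta=b-\langle b\rangle$. We treat the two terms of $V$ separately.

By (3), $-\beta^\top(u_c-u_0)\le\frac14k_c+2\|\beta\|^2$. Since $\varphi$ is even and convex,
$$\langle\varphi(\rho)\rangle\le\tfrac12\varphi(2\langle\xi\rangle)+\tfrac12\langle\varphi(2\xi)\rangle\le\langle\varphi(2\xi)\rangle.$$
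Using $\langle r\rangle=0$ and applying Lemma 4.3 to $\rho$, we obtain
$$\langle r^\top u_c\rangle\le\big\langle\tfrac12k_c+L\|\rho\|_\Sigma^2+\varphi(2\xi)+2\|\beta\|^2\big\rangle. \tag{6}$$

For the second term, let $z=\|Q_c\Sigma^{1/2}\xi\|$. Again because $\langle r\rangle=0$, we have $\langle r^\top\Sigma\xi\rangle=-\langle r^\top\Sigma\rho\rangle$. As $\Sigma\preceq I$,
$$\begin{aligned}
\big\langle r^\top\Sigma^{1/2}(I-Q_c)\Sigma^{1/2}\xi\big\rangle
&\le\big\langle-\|\rho\|_\Sigma^2+\|\beta\|\,\|\rho\|_\Sigma+(\|\rho\|_\Sigma+\|\beta\|)\,z\big\rangle\\
&\le\big\langle-\tfrac12\|\rho\|_\Sigma^2+\tfrac32\|\beta\|^2+\tfrac32z^2\big\rangle .
\end{aligned}$$
Multiply this by $2L$ and add (6). The terms in $\|\rho\|_\Sigma^2$ cancel. Since $\langle\|\beta\|^2\rangle\le\langle\|b\|^2\rangle$ and $2+3L\le4L$, we obtain (5). $\square$

Let $F_\nu(y)$ be the solution of (4) of least norm. The solution sets are compact and convex, and they have a closed graph in $(y,x)$, so $F_\nu$ is a Borel function.

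Let $s_0=\tau^{3/2}/C_2$, with $C_2$ large enough that
$$2Ls_0/\sqrt\gamma\le\sqrt\tau/C_1\qquad\text{and}\qquad s_0^2\le\tau/2048 .$$
These conditions imply $2Ls_0\le1$ and $3Ls_0^2\le\frac12$.

**Lemma 4.5.** *For all $c,b\in\mathbb R^d$ and every $s_0$-sub-Gaussian $\xi$,*
$$\mathbb E\,c^\top F_\nu(c+b+\xi)\ge\Lambda(c)-4L\|b\|^2-\epsilon-\sqrt\epsilon\,(\Delta+1)\|c\| .$$

*Proof.* By the definition of $Q_c$, the matrix $\Sigma_c^{-1/2}\Sigma^{1/2}(I-Q_c)$ has operator norm at most $\gamma^{-1/2}$. Thus $V=V(c,\xi)$ equals $u_c+\Sigma_c^{1/2}\zeta$ for a $(2Ls_0/\sqrt\gamma)$-sub-Gaussian $\zeta$. Let $\mathcal E$ be the event that $(c,\xi)$ is not admissible. Lemma 4.1, applied to $\nu^c$, gives $\mathbb P(\mathcal E)\le\epsilon$.

Outside $\mathcal E$ we use (4). On $\mathcal E$ we use $P\ge0$ and $\|F_\nu-u_c\|\le\Delta$. In both cases,
$$c^\top F_\nu(c+b+\xi)\ge c^\top V-P(c,\xi,b)-\mathbf 1_{\mathcal E}\big(\Delta\|c\|+|c^\top(V-u_c)|\big).$$
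We take expectations of the three terms. The first gives $c^\top u_c=\Lambda(c)+k_c$. By Lemmas 4.2 and 4.3,
$$\mathbb EP\le\tfrac12k_c+\epsilon+3Ls_0^2\operatorname{rank}Q_c+4L\|b\|^2\le k_c+\epsilon+4L\|b\|^2 .$$
Finally, $c^\top(V-u_c)$ has second moment at most $(2Ls_0\|c\|)^2\le\|c\|^2$. By the Cauchy–Schwarz inequality, the last term has expectation at most $\sqrt\epsilon(\Delta+1)\|c\|$. $\square$

We now combine this rule with exponential weights. By translating $\mathcal K$ and projecting all vectors onto its span, we may assume that $0\in\mathcal K$ and that $\mathcal K$ has nonempty interior.

> **Algorithm 2** ($(\sigma,B)$-hints). Set
> $$\ell=\ln\big(3dT(1+G/\sigma)\big),\quad\epsilon=e^{-4\ell},\quad\Delta=\sqrt{d\ell},\quad\eta=\min\Big\{\frac{s_0}\sigma,\frac\Delta{\sqrt{LB}}\Big\},$$
> and $\mathcal K'=(\Delta/D)\mathcal K$. For $t=1,\dots,T$:
> 1. Let $\nu$ have density proportional to $\exp(\eta S_{t-1}^\top u-\|u\|^2/2)$ on $\mathcal K'$.
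> 2. Play $x_t=(D/\Delta)\,F_\nu(\eta y_t)$.

To ensure measurability in $S_{t-1}$, one may round it to a fine countable grid. This changes $\Lambda$ uniformly by an arbitrarily small amount, and we ignore it below.

**Theorem 4.6.** *Let $\mathcal K\subseteq\mathbb R^d$ be any compact convex set of diameter $D$, and let $\sigma>0$ and $B\ge0$. Against every adversary that provides $(\sigma,B)$-hints, Algorithm 2 satisfies*
$$\mathbb ER_T\le C\cdot D\cdot\big(\ell^{5}\,\sigma\sqrt d+\ell^{3/2}\sqrt B\big).$$

*Proof.* Let $\Lambda_t$ be the function $\Lambda$ of round $t$. Apply Lemma 4.5 with $c=\eta\mu_tc_t$ and $b=\eta b_t$, and divide by $\mu_t\ge1$. Since $\Lambda_t$ is convex and vanishes at $0$, we have $\Lambda_t(\mu_t\eta c_t)/\mu_t\ge\Lambda_t(\eta c_t)$. Hence
$$\frac{\eta\Delta}D\,\mathbb E_t\,c_t^\top x_t\ge\Lambda_t(\eta c_t)-4L\eta^2\|b_t\|^2-\epsilon-\sqrt\epsilon\,(\Delta+1)\eta G. \tag{7}$$
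We have $T(\Delta+1)\eta G\le e^{2\ell}$. So, summed over all rounds, the last two terms contribute at most $2$. The bias terms contribute at most $4L\eta^2B\le4\Delta^2$.

Let $\bar\nu$ be the measure of the first round. The terms $\Lambda_t(\eta c_t)$ telescope to $\ln\int e^{\eta S_T^\top u}d\bar\nu(u)$. Let $u^*$ maximize $S_T^\top u$ over $\mathcal K'$, and let $\delta=e^{-2\ell}$. The set $(1-\delta)u^*+\delta\mathcal K'$ has $\bar\nu$-measure at least $\delta^de^{-\Delta^2/2}$, and on this set $\eta S_T^\top u\ge\eta S_T^\top u^*-1$. Therefore
$$\sum_t\Lambda_t(\eta c_t)\ge\eta S_T^\top u^*-1-\tfrac52\Delta^2 .$$
Summing (7) now gives $(\eta\Delta/D)\,\mathbb ER_T\le10\Delta^2$, that is,
$$\mathbb ER_T\le10D\max\{\sigma\Delta/s_0,\sqrt{LB}\}.$$
Since $p=O(\ell)$ and $\kappa^2=O(\ell)$, we have $L=O(\ell^3)$ and $1/s_0=O(\ell^{9/2})$. $\square$

We record two consequences. The first returns to directional hints.

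**Corollary 4.7.** *Let $v_t$ be unbiased directional hints with margin $\alpha$. On every $\mathcal K$, the player can achieve $\mathbb ER_T=\tilde O(\sqrt d\,GD/\alpha)$. If $v_t-\mathbb E_tv_t$ is $O(1/\sqrt d)$-sub-Gaussian, the player can achieve $\mathbb ER_T=\tilde O(GD/\alpha)$.*

*Proof.* If $v_t-\mathbb E_tv_t$ is $s$-sub-Gaussian, then $y_t=Gv_t/\alpha$ are $(Gs/\alpha,0)$-hints. The value $s=1$ is always valid. $\square$

For example, let $v_t=\alpha c_t/\|c_t\|+\sqrt{1-\alpha^2}\,w_t$. Here $w_t$ is a uniformly random unit vector in a subspace of $c_t^\perp$ that the adversary chooses, of dimension at least $d/2$. These hints are valid on every round in the sense of [9], and the second bound applies to them.

The second consequence dispenses with sub-Gaussian tails.

**Corollary 4.8.** *Suppose that $\mathbb E_ty_t=c_t$ and $\mathbb E_t\|y_t\|^q\le\sigma^q$ for some $q\ge1$. For $T\ge d$, on every $\mathcal K$, the player can achieve*
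$$\mathbb ER_T=\tilde O\big(D\sigma\sqrt d\,(T/d)^{1/(2q)}\big).$$

*Proof.* We may take $G=\sigma$. Let $M=\sigma(T/d)^{1/(2q)}$, and replace $y_t$ by $0$ whenever $\|y_t\|>M$. This creates a bias of norm at most $\sigma^qM^{1-q}=M\sqrt{d/T}$. The new vectors are therefore $(M,dM^2)$-hints. $\square$

## 5 Lower Bounds

The bounds of Section 4 cannot be improved beyond their logarithmic factors. Throughout this section, $\mathcal K=\frac D{2\sqrt d}[-1,1]^d$ is the cube of diameter $D$.

**Lemma 5.1.** *Suppose that each coordinate of $c_t$ is an independent uniform element of $\{\pm\delta\}$ on $n$ prescribed rounds, which we call active, and is zero on the other rounds. Let $\hat c_{t,i}$ be the mean of $c_{t,i}$ given the player's information on round $t$. If $\mathbb E|\hat c_{t,i}|\le\delta/(2\sqrt n)$ for all $t$ and $i$, then every algorithm has $\mathbb ER_T\ge D\delta\sqrt{dn}/10$.*

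*Proof.* Measure rewards in units of $D/(2\sqrt d)$. On each coordinate, the player earns at most $\delta\sqrt n/2$ in expectation. By Khintchine's inequality, the best fixed action earns at least $\delta\sqrt{n/2}$. Sum over the coordinates and use $1/\sqrt2-1/2>1/5$. $\square$

**Theorem 5.2.** *For all $d,T,G,\sigma,B$, there is an adversary providing $(\sigma,B)$-hints against which every algorithm has*
$$\mathbb ER_T\ge\frac D{30}\min\Big\{G\sqrt T,\ \sqrt{\sigma^2d+B}\Big\}.$$

*Proof.* Let all coordinates be active on all rounds. We describe two adversaries.

The first uses $y_t=0$ and $\delta=\min\{G,\sqrt{B/T}\}/\sqrt d$. It forces a regret of at least $\frac D{10}\min\{G\sqrt T,\sqrt B\}$.

The second uses $\delta=\min\{G/\sqrt d,\sigma/(2\sqrt T)\}$, and draws the coordinates $y_{t,i}\in\{\pm\sigma\}$ independently with means $c_{t,i}$. These are $(\sigma,0)$-hints, and $|\hat c_{t,i}|=\delta^2/\sigma\le\delta/(2\sqrt T)$. It forces a regret of at least $\frac D{10}\min\{G\sqrt T,\sigma\sqrt d/2\}$.

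The better of the two gives the claim. $\square$

A regret of $O(DG\sqrt T)$ is achievable without hints. Theorems 4.6 and 5.2 therefore determine the worst-case regret over sets of diameter $D$ for all values of the parameters, up to logarithmic factors. When $G\ge\sigma\sqrt d$, the lower bound of order $D\sigma\sqrt d$ holds already for $T=1$. This is the precise sense in which $T$ rounds of noise cost as much as one.

**Theorem 5.3.** *For $\alpha\le1/2$ and $T\ge d/\alpha^2$, every algorithm has worst-case expected regret at least $\sqrt d\,GD/(30\alpha)$ and $GD/(30\alpha)$, respectively, in the two settings of Corollary 4.7. In the setting of Corollary 4.8 with $G=\sigma$, it has worst-case expected regret at least $D\sigma\sqrt d\,(T/d)^{1/(2q)}/20$.*

*Proof.* Let $n=\lfloor1/(4\alpha^2)\rfloor\ge1/(8\alpha^2)$. For the first bound, activate the coordinates one at a time, with $\delta=G$. When coordinate $i$ is active, draw $v_t\in\{\pm e_i\}$ with mean $\alpha c_t/G$. For the second bound, activate all coordinates together, with $\delta=G/\sqrt d$. Draw $v_t\in\{\pm1/\sqrt d\}^d$ with independent coordinates and mean $\alpha c_t/G$. On rounds with $c_t=0$, draw $v_t$ uniformly from $\{\pm1/\sqrt d\}^d$. In both cases $|\hat c_{t,i}|\le\alpha\delta\le\delta/(2\sqrt n)$, and Lemma 5.1 applies.

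For the third bound, let $n=\lfloor T/d\rfloor$, $\theta=1/(2\sqrt n)$ and $\delta=\sigma\theta^{1-1/q}$. Activate the coordinates one at a time. Let $y_t=c_t/\theta$ with probability $\theta$, and $y_t=0$ otherwise. Then $\mathbb E_t\|y_t\|^q\le\sigma^q$ and $\mathbb E|\hat c_{t,i}|\le\theta\delta$. Lemma 5.1 applies, and $\delta\sqrt n=\frac\sigma2(4n)^{1/(2q)}\ge\frac\sigma2(T/d)^{1/(2q)}$. $\square$

## A Additional Related Works

**Comparison with [9, 3].** The idea of paying for an algorithm's instability with the profit made from a hint comes from [9]. Section 3 combines it with the smoothed potentials of [1] and the multiplicative stability of exponential perturbations [16]. Such stability also underlies the constant regret bounds of [3].

**Connection with [6, 13, 8].** Exponential tilts of a convex body are the basis of the entropic barrier [6], and tilts with an additional Gaussian factor are used in [13]. The averaging argument in Lemma 4.4 is modeled on the extension theorem for monotone sets [8].

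**Connection with [11, 12, 4, 14].** Appendix C uses Eldan's stochastic localization [11]. Controlling its covariance through a trace function and third moments is standard [11, 14]. We choose a function of logarithmic growth, which gives an exponential moment for the *number* of exceptional eigenvalues. The proof of Lemma 4.1 follows the Gaussian comparison method of [12, 4]. The proof of Lemma 4.3 uses the classical identity between relative entropy and the energy of a drift.

## B A Closed-Form Rule for Weak Hints

**Lemma B.1.** *Suppose that $B=0$ and $\|\mathbb E_ty_t\|\le\sigma$ for all $t$. Then Theorem 4.6 remains true if $F_\nu(y)$ is redefined as $u_0+\Sigma y$ when this point lies in $\mathcal K'$, and as $u_0$ otherwise.*

This rule needs only the mean and covariance of $\nu$ and a membership test. It covers the first bound of Corollary 4.7.

*Proof.* It suffices to verify Lemma 4.5 for $b=0$ and $\|c\|\le s_0$. Apply Lemma 4.1 to $2\Sigma^{1/2}\xi$, and also to $2\Sigma^{1/2}c$ multiplied by a random sign. We find that $u_0+2\Sigma\xi\in\mathcal K'$ with probability at least $1-\epsilon$, and that $u_0+2\Sigma c\in\mathcal K'$ because $\epsilon<1/2$. The midpoint of these two points is $u_0+\Sigma(c+\xi)$. By the Cauchy–Schwarz inequality,
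$$\mathbb E\,c^\top F_\nu(c+\xi)\ge c^\top u_0+\|c\|_\Sigma^2-\sqrt\epsilon\,\|c\| .$$
Let $f(\theta)=\Lambda(\theta c)$. By (2), $|f'''|\le\kappa(f'')^{3/2}\le\kappa\|c\|f''\le f''$. Hence $f''(\theta)\le e^\theta f''(0)$ on $[0,1]$, which gives $\Lambda(c)\le c^\top u_0+(e-2)\|c\|_\Sigma^2$. $\square$

## C Omitted Proofs

### C.1 Counting Exceptional Eigenvalues

Let $\nu$ be a log-concave density on $\mathcal K'$ with covariance $\Sigma$. In this appendix $t$ denotes continuous time, and $W_t$ is a standard Brownian motion in $\mathbb R^d$. Eldan [11, Section 2] constructs random probability densities $\nu_t$, with means $a_t$ and covariances $A_t\succ0$, such that $\nu_0=\nu$ and
$$d\nu_t(u)=\nu_t(u)\,(u-a_t)^\top A_t^{-1/2}\,dW_t .$$
Each $\nu_t$ is $\nu$ times the exponential of a concave quadratic, and $\int\psi\,d\nu_t$ is a martingale for every bounded $\psi$. Moreover,
$$da_t=A_t^{1/2}dW_t,\qquad dA_t=\sum_lA_t^{1/2}H_lA_t^{1/2}\,dW_{t,l}-A_t\,dt .$$
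Here $H_l=\mathbb E_{X\sim\nu_t}[Y_l\,YY^\top]$, with $Y=A_t^{-1/2}(X-a_t)$. By (2), for every symmetric $M$,
$$\sum_lH_l^2\preceq\kappa^2I,\qquad\sum_l(\operatorname{tr}MH_l)^2\le\kappa^2\|M\|_F^2. \tag{8}$$

Let $\tilde A_t=\Sigma^{-1/2}A_t\Sigma^{-1/2}$, and let $N_t$ be the number of its eigenvalues outside $[1/2,2]$.

**Lemma C.1.** *We have $\mathbb Ee^{N_t}\le1+\epsilon$ for all $t\le\tau$. With probability at least $1-\epsilon$, $N_t=0$ for all $t\le\tau$.*

*Proof.* The matrix $\tilde A_t^{-1/2}\Sigma^{-1/2}A_t^{1/2}$ is orthogonal. So $\tilde A_t$ satisfies the same equation as $A_t$, with every $H_l$ conjugated by this matrix. Conjugation preserves (8), and we keep the notation $H_l$.

Let $\omega(x)=2^{1-p}(e^{px}+e^{-px})$ and $\chi=\ln(1+\omega)$. We have $|\omega'|\le p\omega$, $\omega''=p^2\omega$ and $\omega/(1+\omega)\le\min\{1,\chi\}$. Therefore
$$|\chi'|\le p\min\{1,\chi\},\qquad0\le\chi''\le p^2\chi .$$
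Put $f(\lambda)=\chi(\ln\lambda)$ and $\Gamma_t=\operatorname{tr}f(\tilde A_t)$. Then $\Gamma_t\ge N_t$ and $\Gamma_0\le d\,2^{2-p}=\epsilon/4$.

We have $f''(\lambda)\le2p^2f(\lambda)/\lambda^2$. Since $\chi$ is convex, the maximum of $f$ on an interval is attained at an endpoint. Integrating $f''$ gives, for $\lambda,\lambda'>0$,
$$\lambda\lambda'\,\frac{f'(\lambda)-f'(\lambda')}{\lambda-\lambda'}\le2p^2\big(f(\lambda)+f(\lambda')\big),$$
where the quotient means $f''(\lambda)$ if $\lambda=\lambda'$.

Apply Itô's formula, and compute in an eigenbasis of $\tilde A_t$, with eigenvalues $\lambda_i$. The drift of $\Gamma_t$ is
$$\frac12\sum_{i,j,l}\lambda_i\lambda_j\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}(H_l)_{ij}^2-\sum_i\chi'(\ln\lambda_i)\ \le\ 2p^2\kappa^2\Gamma_t+p\Gamma_t\ \le\ 3p^2\kappa^2\Gamma_t .$$
By (8), the quadratic variation of $\Gamma_t$ grows at rate at most $\kappa^2\sum_i\chi'(\ln\lambda_i)^2\le p^2\kappa^2\Gamma_t$.

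Let $\theta_t=2-t/\tau\in[1,2]$. The drift of $e^{\theta_t\Gamma_t}$ is at most
$$e^{\theta_t\Gamma_t}\,\Gamma_t\,\big(-1/\tau+p^2\kappa^2(3\theta_t+\theta_t^2/2)\big)\le0 .$$
Hence $e^{\theta_t\Gamma_t}-1$ is a nonnegative supermartingale on $[0,\tau]$. It starts at a value of at most $e^{\epsilon/2}-1\le\epsilon$, and it dominates $e^{N_t}-1$. The first claim follows by taking expectations, and the second by the maximal inequality. $\square$

### C.2 Proof of Lemma 4.1

After an affine change of coordinates, we may assume that $a=0$ and $A=I$. Let $\|\cdot\|_{\mathcal K'}$ be the gauge of $\mathcal K'$, which need not be symmetric.

We first check that the gauge is $2\kappa$-Lipschitz. Let $X$ be the marginal of the measure along a unit vector $v$, and let $m=\max_{u\in\mathcal K'}v^\top u$. By (2), $|\mathbb EX^3|\le\kappa$, so
$$0\le\mathbb E(m-X)(X+\kappa)^2\le m(1+\kappa^2)-\kappa .$$
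Thus $m\ge1/(2\kappa)$ for every $v$, and $\mathcal K'$ contains the centered ball of that radius.

Run the localization process from the given measure. Let $A'_t=A_t$ when $N_t=0$, and $A'_t=I$ otherwise, so that $I/2\preceq A'_t\preceq2I$. Define $X_t$ by $X_0=0$ and $dX_t=(A'_t)^{1/2}dW_t$. By Lemma C.1, $X_\tau=a_\tau\in\mathcal K'$ with probability at least $1-\epsilon$. Since $\mathbb E\|X_\tau\|^2\le2d\tau$,
$$\mathbb E\|X_\tau\|_{\mathcal K'}\le1+2\kappa\sqrt{2d\tau\epsilon}\le2 .$$

For a standard Gaussian $g$, let $\psi(t,x)=\mathbb E\|x+\sqrt{(\tau-t)/2}\,g\|_{\mathcal K'}$. This function is convex and Lipschitz in $x$. By Itô's formula and the heat equation, $\psi(t,X_t)$ has drift $\frac12\operatorname{tr}\big((A'_t-I/2)\nabla^2\psi\big)\ge0$. Therefore
$$\sqrt{\tau/2}\;\mathbb E\|g\|_{\mathcal K'}\le\mathbb E\|X_\tau\|_{\mathcal K'}\le2 .$$

Finally, apply Proposition 2.2(d) to the polar of $\mathcal K'$. If $\zeta$ is $s$-sub-Gaussian, then with probability at least $1-\epsilon$,
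$$\|\zeta\|_{\mathcal K'}\le Cs\big(\sqrt{8/\tau}+2\kappa\sqrt{\ln(2/\epsilon)}\big)\le4Cs/\sqrt\tau .$$
The lemma follows with $C_1=4C$. $\square$

### C.3 Proof of Lemma 4.3

Run the localization process from $\nu$. Every $\nu_t$ is strongly log-concave, so $A_t\preceq I$. Let $\Pi_t$ be the orthogonal projection onto the positive eigenspace of $A_t-2\Sigma$. By Sylvester's law of inertia, $\Pi_t$ has rank at most $N_t$. Since $A_t-2\Sigma\preceq I$, we also have
$$A_t\preceq2\Sigma+\Pi_t. \tag{9}$$
Define
$$\varphi(r)=\frac1{8\tau}\int_0^\tau\ln\mathbb E\exp\Big(\frac{128}\tau\|\Pi_tr\|^2\Big)\,dt .$$
This function is finite, nonnegative and even, and it is convex by Hölder's inequality.

We first bound $\mathbb E\varphi(2\xi)$. Let $\xi$ be $s$-sub-Gaussian, let $\Pi$ be a fixed projection of rank $m$, and let $g$ be an independent standard Gaussian. For $\lambda>0$ with $2\lambda s^2\le1/2$,
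$$\mathbb Ee^{\lambda\|\Pi\xi\|^2}=\mathbb Ee^{\sqrt{2\lambda}\,g^\top\Pi\xi}\le\mathbb Ee^{\lambda s^2\|\Pi g\|^2}=(1-2\lambda s^2)^{-m/2}\le e^m .$$
Take $\lambda=512/\tau$ and $s^2=\tau/2048$. Jensen's inequality and Lemma C.1 give $\mathbb E\varphi(2\xi)\le\frac18\ln(1+\epsilon)\le\epsilon$.

It remains to prove the inequality for a fixed $c$. Let $\psi=d\nu^c/d\nu$, which is bounded above and bounded away from zero. Set
$$M_t=\int\psi\,d\nu_t,\qquad a_t^c=\frac1{M_t}\int u\,\psi(u)\,d\nu_t(u),\qquad z_t=A_t^{-1/2}(a_t^c-a_t).$$
Then $M_0=1$ and $dM_t=M_t\,z_t^\top dW_t$. The process $z_t$ is bounded, because $\|M_tz_t\|^2\le\operatorname{Var}_{\nu_t}\psi$.

Let $\mathbb P^c$ be the probability measure with density $M_\tau$, and let $\mathbb E^c$ denote expectation under it. By Girsanov's theorem, $W_t$ has drift $z_t$ under $\mathbb P^c$. Together with Jensen's inequality and the martingale property, this gives
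$$\frac12\,\mathbb E^c\!\int_0^\tau\|z_t\|^2dt=\mathrm{KL}(\mathbb P^c\|\mathbb P)=\mathbb E[M_\tau\ln M_\tau]\le\mathbb E\!\int\psi\ln\psi\,d\nu_\tau=k_c. \tag{10}$$

The martingale property also gives $\mathbb E^ca_t^c=u_c$. Under $\mathbb P^c$, the process $a_t$ has drift $a_t^c-a_t$. Hence the derivative of $\mathbb E^c(a_t^c-a_t)$ is its own negative, and
$$\mathbb E^c\big[A_t^{1/2}z_t\big]=\mathbb E^c(a_t^c-a_t)=e^{-t}(u_c-u_0).$$
Integrate over $[0,\tau]$ and use $1-e^{-\tau}\ge\tau/2$. For every $r$,
$$r^\top(u_c-u_0)\le\frac2\tau\,\mathbb E^c\!\int_0^\tau\|z_t\|\,\|A_t^{1/2}r\|\,dt\le\mathbb E^c\!\int_0^\tau\Big(\frac{\|z_t\|^2}{16}+\frac{16}{\tau^2}\,r^\top A_tr\Big)dt .$$
By (9) and (10), the right-hand side is at most
$$\frac{k_c}8+L\|r\|_\Sigma^2+\frac1{8\tau}\int_0^\tau\mathbb E^c\Big[\frac{128}\tau\|\Pi_tr\|^2\Big]dt .$$
Finally, the variational formula for relative entropy gives $\mathbb E^cX\le\mathrm{KL}(\mathbb P^c\|\mathbb P)+\ln\mathbb Ee^X$ for every bounded $X$. By (10), the last term above is therefore at most $k_c/8+\varphi(r)$, which completes the proof. $\square$
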